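# Bounding pairwise transfer entropy by degree and distance in networks with detailed balance

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise transfer entropy is widely used to infer networks from time series, but its dependence on network structure is understood mainly for linear or weakly coupled dynamics. This paper derives bounds that hold at every coupling strength. The setting is a stationary network of finite-state nodes with synchronous, possibly nonlinear updates, and the transfer entropy uses one value of the source and the whole past of the target. Under detailed balance, the squared transfer entropies from all binary sources sum to at most eight times the collective transfer entropy into the target. In addition, the transfer entropy from a binary source at graph distance $r$ is at most $120/r$. Neither constant depends on the size, topology or phase of the network. Both exponents are optimal when the other nodes may have large alphabets, and there is no corresponding limit on the number of targets of one source. Without detailed balance, the first bound survives in a form involving entropy production, and the second fails. Finally, for linear Gaussian networks with symmetric weights, the transfer entropy with full histories is determined to within $51/R^2$ by the nodes within distance $R$ of the pair, uniformly up to the stability threshold.

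## I. Introduction

Transfer entropy (TE) [1] measures how much a source improves the prediction of a target beyond the target's own past. Evaluated on all pairs of nodes, it yields a directed functional network. To interpret that network, one needs to know how the underlying structure constrains it.

Novelli, Atay, Jost and Lizier [2] studied this question for linear Gaussian dynamics by expanding the TE in network motifs up to fourth order in the link weights. At that order, the TE falls with the in-degree of the target and rises with that of the source. They predicted that pairwise inference underestimates the in-degree of hubs, and their simulations suggested that the degree effects extend to nonlinear dynamics. They also noted that longer motifs, including confounding motifs between unlinked nodes, gain weight near instability. Goodman and Porfiri [3] obtained a related expansion for a Boolean model. Marinazzo et al. [4] observed numerically that incoming information flow can be much more narrowly distributed than outgoing flow.

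A truncated expansion does not control strong coupling. In a critical or ordered network, distant nodes can be strongly correlated, and many of them can carry the same information about a target. The pairwise TE counts shared information once for each source. It might therefore be large for arbitrarily many sources, at arbitrary distances.

It is shown here (Section III) that detailed balance rules out both possibilities, for every synchronous finite-state dynamics. For binary nodes, with the single source value used in [2] and an infinite target history,

$$
\sum_{X\neq Y}T_{X\to Y}^2\le 8\,T_Y,\qquad T_{X\to Y}\le\frac{120}{r(X,Y)} .
$$

Here $T_Y\le\ln2$ is the collective TE into $Y$ [5], and $r$ is the graph distance. The sum includes unlinked sources. Mutual information obeys neither bound: in a connected ferromagnet at sufficiently low temperature, it is close to $\ln 2$ for all pairs at even distance. Section IV shows that the exponents are optimal in the finite-state class, and gives a stronger locality result for the linear model with symmetric weights.

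The proof of the first bound builds on information thermodynamics. The balance between the information supplied to a filter and the information it loses is due to Mitter and Newton [6]. Related stationary identities hold for the learning rate [7] and for multipartite systems [8], and Ref. [9] bounds the learning rate through dissipation and Fisher information. The step taken here is to divide the filter's information loss among the nodes, so that all sources draw on one budget. Earlier studies of information flow near Ising criticality [10, 11] concern particular lattice models. To my knowledge, neither of the two bounds has appeared before.

## II. Information-theoretic measures on synchronous networks

Consider a finite network in which node $i$ has $q_i\ge2$ states. The joint state $\boldsymbol Z_t$, $t\in\mathbb Z$, is a stationary Markov chain with stationary law $\pi$ and transition matrix

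$$
P(z,z')=\prod_i\varphi_i(z'_i\mid z). \tag{1}
$$

Thus all nodes update simultaneously, with independent noise. Two nodes are adjacent if the rule $\varphi_i$ of either depends on the other, and $r(X,Y)$ is the resulting graph distance. Self-loops are allowed. No positivity or mixing assumption is made.

*Detailed balance* means that $\pi(z)P(z,z')=\pi(z')P(z',z)$. It is equivalent to the vanishing of the entropy production

$$
\sigma=\mathbb E\ln\frac{P(\boldsymbol Z_0,\boldsymbol Z_1)}{P(\boldsymbol Z_1,\boldsymbol Z_0)}\in[0,\infty].
$$

A standard example is the synchronous kinetic Ising model [12], with states $\pm1$ and

$$
\varphi_i(s\mid z)\propto\exp\Big[s\Big(b_i+\sum_jC_{ji}z_j\Big)\Big]. \tag{2}
$$

For any fields $b_i$ and any symmetric weight matrix $C$, it obeys detailed balance with $\pi(z)\propto\prod_ie^{b_iz_i}\cosh(b_i+\sum_jC_{ji}z_j)$.

For distinct nodes $X$ and $Y$, write $X_t,Y_t$ for their states and $Y_{\le t}$ for the whole history of $Y$ up to time $t$. The pairwise TE, the entropy rate and the collective TE are, in nats,

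$$
T_{X\to Y}=I(X_0;Y_1\mid Y_{\le0}),\qquad h_Y=H(Y_1\mid Y_{\le0}),
$$

$$
T_Y=I(\boldsymbol Z_0;Y_1\mid Y_{\le0})=h_Y-H(Y_1\mid\boldsymbol Z_0).
$$

We also use

$$
I_{XY}=I(X_0;Y_{\le1}),\qquad K_X=2+\ln(1/p_X),\qquad c_q=4(2+\ln q)\ln q,
$$

where $p_X$ is the smallest nonzero stationary probability of a state of $X$. Note that $c_2<7.5$.

Relative entropy is denoted by $D(\cdot\|\cdot)$. It is jointly convex and satisfies $D(a\|b)\ge\sum_x(\sqrt{a_x}-\sqrt{b_x})^2$. By Pinsker's inequality, two $\{0,1\}$-valued variables with covariance $\gamma$ have mutual information

$$
I\ge8\gamma^2. \tag{3}
$$

## III. Bounding the pairwise transfer entropy

The final results of this section are Theorems 1 and 2. Both come from comparing two estimates made by an observer of $Y_{\le1}$, one of the previous state of $X$ and one of its next state:

$$
a_x=\mathbb P(X_0=x\mid Y_{\le1}),\qquad b_x=\mathbb P(X_2=x\mid Y_{\le1}).
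$$

Their discrepancy is measured by

$$
\Delta_X=\mathbb E\sum_x\big(\sqrt{a_x}-\sqrt{b_x}\big)^2\le2 .
$$

**Lemma 1.** *For any stationary dynamics,*

$$
T_{X\to Y}^2\le c_{q_X}\Delta_X\qquad\text{and}\qquad T_{X\to Y}^2\le4K_XI_{XY}\,\Delta_X .
$$

*Proof.* The chain rule and stationarity give

$$
T_{X\to Y}\le I(X_0;Y_0,Y_1\mid Y_{\le-1})=H(X_2\mid Y_{\le1})-H(X_0\mid Y_{\le1}). \tag{4}
$$

Fix a law $w$ that is positive on the states taken by $X$, and set $A=\mathbb E D(a\|w)$ and $B=\mathbb E D(b\|w)$. Since $\mathbb Ea=\mathbb Eb$, the right side of Eq. (4) equals $A-B$. Appendix A shows that

$$
\Big|\sqrt{D(a\|w)}-\sqrt{D(b\|w)}\Big|^2\le K\sum_x\big(\sqrt{a_x}-\sqrt{b_x}\big)^2, \tag{5}
$$

where $K=2+\ln(1/\min_x w_x)$ and the minimum is over the support of $w$. Minkowski's inequality then gives $|\sqrt A-\sqrt B|\le\sqrt{K\Delta_X}$, so

$$
A-B\le2\sqrt A\,\big|\sqrt A-\sqrt B\big|\le2\sqrt{KA\Delta_X}.
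$$

Taking $w$ uniform gives $A\le\ln q_X$ and the first bound. Taking $w$ to be the law of $X_0$ gives $A=I_{XY}$ and the second. ∎

The next step shows that all the discrepancies share one budget.

**Lemma 2.** *For every network of the form (1), $\sum_{X\ne Y}\Delta_X\le h_Y+\sigma$. Under detailed balance, $\sum_{X\ne Y}\Delta_X\le T_Y$.*

*Proof.* We may assume $\sigma<\infty$. Let $\nu$ be the conditional law of $\boldsymbol Z_0$ given $(\boldsymbol Z_1,Y_{\le0})$. Because $Y_1$ is a coordinate of $\boldsymbol Z_1$, stationarity gives

$$
H(\boldsymbol Z_1\mid Y_{\le0})=h_Y+H(\boldsymbol Z_1\mid Y_{\le1})=h_Y+H(\boldsymbol Z_0\mid Y_{\le0}).
$$

Expanding $H(\boldsymbol Z_0,\boldsymbol Z_1\mid Y_{\le0})$ in both orders and using the Markov property, we obtain

$$
H(\boldsymbol Z_0\mid\boldsymbol Z_1,Y_{\le0})=H(\boldsymbol Z_1\mid\boldsymbol Z_0)-h_Y .
$$

The definition of $\sigma$ gives $-\mathbb E\ln P(\boldsymbol Z_1,\boldsymbol Z_0)=H(\boldsymbol Z_1\mid\boldsymbol Z_0)+\sigma$. Subtracting the previous identity yields

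$$
\mathbb E\,D\big(\nu\,\|\,P(\boldsymbol Z_1,\cdot)\big)=h_Y+\sigma. \tag{6}
$$

The second argument is a product law. Hence, by subadditivity of entropy, the marginals $\nu_i$ satisfy

$$
\sum_i\mathbb E\,D\big(\nu_i\,\|\,\varphi_i(\cdot\mid\boldsymbol Z_1)\big)\le h_Y+\sigma. \tag{7}
$$

For $X\ne Y$, we have $a=\mathbb E[\nu_X\mid Y_{\le1}]$ and $b=\mathbb E[\varphi_X(\cdot\mid\boldsymbol Z_1)\mid Y_{\le1}]$. By joint convexity, the term $i=X$ in Eq. (7) is at least $\mathbb ED(a\|b)\ge\Delta_X$.

The marginal $\nu_Y$ is a point mass at $Y_0$, so the term $i=Y$ is $-\mathbb E\ln\varphi_Y(Y_0\mid\boldsymbol Z_1)\ge0$. This proves the first claim. Under detailed balance, $\sigma=0$ and the times $0$ and $1$ can be exchanged in this term. It then equals $H(Y_1\mid\boldsymbol Z_0)$, which proves the second claim. ∎

A distant source can be related to the target only through the state of the network long ago. Under detailed balance, predictions made from such an old state change little over two time steps.

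**Lemma 3.** *Under detailed balance, if $r(X,Y)\ge r$ for an integer $r\ge1$, then $\Delta_X\le1296\sqrt{q_X}/r^2$.*

*Proof.* The claim is trivial for $r<9$. Otherwise, put $n=\lfloor r/2\rfloor-1$ and generate the updates after time $-n$ from independent noise variables, one per node and time.

The states $X_0$ and $X_2$ use only noise at nodes within distance $n+1$ of $X$. The states $Y_{-n+1},\dots,Y_1$ use only noise within distance $n$ of $Y$. These sets are disjoint because $2n+1<r$. Hence $(X_0,X_2)$ and $Y_{\le1}$ are conditionally independent given $\boldsymbol Z_{-n}$.

Let $f_x(z)$ be the indicator that node $X$ is in state $x$. Then

$$
a_x=\mathbb E[P^nf_x(\boldsymbol Z_{-n})\mid Y_{\le1}],\qquad b_x=\mathbb E[P^{n+2}f_x(\boldsymbol Z_{-n})\mid Y_{\le1}].
$$

Appendix B proves that, under detailed balance, every $f\ge0$ satisfies

$$
\mathbb E_\pi\Big(\sqrt{P^nf}-\sqrt{P^{n+2}f}\Big)^2\le\frac{16\,\|f\|_{L^2(\pi)}}{(\lfloor n/4\rfloor+1)^2}. \tag{8}
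$$

The function $(u,v)\mapsto(\sqrt u-\sqrt v)^2$ is convex, so $\Delta_X$ is at most the sum of Eq. (8) over $f=f_x$. Finally, $\sum_x\|f_x\|_{L^2(\pi)}\le\sqrt{q_X}$ and $\lfloor n/4\rfloor+1\ge(r-1)/8\ge r/9$. ∎

Combining Lemma 1 with Lemmas 2 and 3 gives the main results.

**Theorem 1 (degree bound).** *In a stationary network of the form (1) with detailed balance, every target $Y$ satisfies*

$$
\sum_{X\ne Y}\frac{T_{X\to Y}^2}{c_{q_X}}\le T_Y
\qquad\text{and}\qquad
\sum_{X\ne Y}\frac{T_{X\to Y}^2}{4K_XI_{XY}}\le T_Y, \tag{9}
$$

*where terms with $I_{XY}=0$ are omitted. Without detailed balance, both inequalities hold with $T_Y$ replaced by $h_Y+\sigma$.*

**Theorem 2 (distance bound).** *In a stationary network of the form (1) with detailed balance,*

$$
T_{X\to Y}\le\frac{36\,q_X^{1/4}\sqrt{c_{q_X}}}{r(X,Y)}. \tag{10}
$$

*For a binary source, the numerator is less than $120$, whatever the alphabets of the other nodes.*

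## IV. Extremal networks and discussion

The examples below use a common construction. Take a bipartite graph with sides $\mathcal A,\mathcal B$ and a joint law $\Pi(\alpha,\beta)$ of their states. Suppose that, given either side, the nodes of the other side are independent, each with a law depending only on its neighbours. Use these conditional laws as update rules, defined arbitrarily on neighbour configurations of probability zero. With $\pi=\Pi_{\mathcal A}\otimes\Pi_{\mathcal B}$,

$$
\pi(\alpha,\beta)\,P\big((\alpha,\beta),(\alpha',\beta')\big)=\Pi(\alpha,\beta')\,\Pi(\alpha',\beta),
$$

so detailed balance holds.

The trajectory splits into two independent alternating chains. For $X\in\mathcal A$ and $Y\in\mathcal B$, only the chain with $\mathcal A$ at even times and $\mathcal B$ at odd times contributes to the TE. We work with that chain, so that $T_{X\to Y}=I(X_0;Y_1\mid Y^-)$ with $Y^-=(Y_{-1},Y_{-3},\dots)$.

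### A. In-degree of the target

By Theorem 1 and the Cauchy–Schwarz inequality, under detailed balance the mean TE from any $d$ binary sources is at most $\sqrt{8T_Y/d}$. This applies in particular to the parents of a target of in-degree $d$. The order in $d$ is optimal.

**Proposition 1.** *For every $d=n^2$ with $n\ge2$, there is a network with detailed balance in which $T_Y\le\ln2$ and $Y$ has $d$ binary parents, each with $T_{X\to Y}\ge1/(256\sqrt d)$.*

#### 1. Construction

The target polls $n$ slowly varying groups, each a beta-binomial Gibbs sampler [13]. Let $\mu$ be a finitely supported law on $(0,1)$ whose moments up to order $n+1$ are those of the uniform law, as provided by Gaussian quadrature.

Under $\Pi$, draw $S_1,\dots,S_n$ independently from $\mu$. Given these, draw independent bits $X_{g,i}\sim\mathrm{Bernoulli}(S_g)$ for $1\le g,i\le n$. The state of $Y$ is a uniformly random address $(g,i)$ together with the bit $X_{g,i}$. The bits form side $\mathcal A$, and the other nodes form side $\mathcal B$.

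In the dynamics, the addressed bit keeps its value and the other bits are redrawn from their $S_g$. Each new address is independent of the past, so $T_Y\le\ln2$.

Fix $X=X_{g,i}$. Keeping only the other addresses in its group,

$$
T_{X\to Y}\ge\frac1{n^2}\sum_{j\ne i}I\big(X_{g,i}(0);X_{g,j}(0)\mid Y^-\big). \tag{11}
$$

Let $E$ be the event that none of the last $n$ addresses in $Y^-$ lies in group $g$. It has probability $(1-1/n)^n\ge1/4$ and is independent of the history up to time $-2n$. On $E$, the conditional covariance of the two bits in Eq. (11) is $\operatorname{Var}(S_g(-1)\mid Y^-)$.

Write $\bar X$ for the mean bit in the group, and put $\lambda=n/(n+2)$. Under $\Pi$,

$$
\mathbb E[S_g-\tfrac12\mid\bar X]=\lambda(\bar X-\tfrac12),\quad
\mathbb E[\bar X\mid S_g]=S_g,\quad
\operatorname{Var}S_g=\tfrac1{12},\quad
\operatorname{Var}\bar X=\tfrac1{12\lambda}.
$$

On $E$, the group evolves after time $-2n$ using only its own noise, which does not affect $Y^-$. Given $Y^-$ and the whole history up to $-2n$, the mean of $S_g(-1)-\frac12$ is therefore $\lambda^n(\bar X(-2n)-\frac12)$. Extra conditioning cannot increase the mean conditional variance, and $\lambda^{2n-1}\le1/4$. Hence

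$$
\mathbb E\big[\operatorname{Var}(S_g(-1)\mid Y^-)\,\big|\,E\big]\ge\frac{1-\lambda^{2n-1}}{12}\ge\frac1{16}.
$$

By Eq. (3) and Jensen's inequality, each mutual information in Eq. (11) is at least $\frac14\cdot8\cdot16^{-2}=1/128$. Thus $T_{X\to Y}\ge(n-1)/(128n^2)\ge1/(256n)$. ∎

#### 2. Discussion

Suppose that links are inferred by thresholding the exact TE at a fixed level $\tau$. In a binary network with detailed balance, every node then has inferred in-degree at most $6/\tau^2$, including false positives. At a fixed threshold, the in-degree of sufficiently large hubs must therefore be underestimated, as predicted in [2].

The second inequality in Eq. (9) limits redundancy. Consider sources with $K_X\le K$ whose TE is at least a fraction $\theta$ of $I_{XY}$. Their TEs sum to at most $4KT_Y/\theta$. The sum can greatly exceed the collective TE only if most of the information that these sources share with the target is already in the target's past.

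### B. Asymmetry between sources and targets

There is no analogous limit on the inferred out-degree.

**Proposition 2.** *For every $n$, there is a network with detailed balance containing one binary source $X$ and $n$ four-state targets $Y^{(i)}$, each with $T_{X\to Y^{(i)}}>1/500$.*

#### 1. Construction

Under $\Pi$, let $B$ be a fair bit, and let $X$ and $S$ be copies of $B$, flipped independently with probability $1/4$. A hub holds $(S,k_1,\dots,k_n)$. Put $Y^{(i)}=(u_i,\,u_iS+k_i)$ modulo 2, where all $u_i,k_i$ are independent fair bits. This law is Markov on the tree joining $X$ to $B$, $B$ to the hub, and the hub to every target.

On updating, the hub draws $S$ from $B$ alone and then chooses the keys $k_i$ to fit the targets. Consequently, if a target has state $(u,y)$ at time $-1$, its state at time $1$ is $(u',\,y+(u+u')S_0)$, where $u'$ is a fresh fair bit. Its TE from $X$ is thus $\frac12I(X_0;S_0\mid Y^-)$.

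The update rule of $B$ has probabilities in $[1/10,9/10]$, and the noise that generates $B_{-1}$ is independent of $Y^-$. Hence

$$
\operatorname{Cov}(X_0,S_0\mid Y^-)=\tfrac14\operatorname{Var}(B_{-1}\mid Y^-)\ge\tfrac9{400}.
$$

By Eq. (3), the TE is at least $4(9/400)^2>1/500$. ∎

#### 2. Discussion

Under detailed balance, and among nodes with bounded alphabets, a target can have only boundedly many strong sources. A source can have arbitrarily many strong targets, here through an unobserved hub. This is a rigorous counterpart of the asymmetry between incoming and outgoing transfer reported in [2, 4].

### C. Distance and confounding motifs

Theorem 2 controls the combined effect of all motifs joining two distant nodes. Its order in $r$ is also optimal.

**Proposition 3.** *For every odd $r\ge3$, there is a dynamics with detailed balance on a path of length $r$ whose endpoints satisfy $T_{X\to Y}\ge1/(4r)$, with $X$ binary.*

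#### 1. Construction

The path relays messages by Shamir's secret sharing [14]: one point on a random line reveals nothing about its slope, but two points determine it.

Number the nodes from $0$ (the target) to $r$ (the source). Choose finite fields $F_1,\dots,F_{r-1}$ with $|F_{r-1}|=Q\ge3$ and $|F_{j-1}|=|F_j|^2$. Identify $F_j^2$ with $F_{j-1}$ as sets for $j\ge2$, and identify $\{0,1,*\}$ with a subset of $F_{r-1}$.

Under $\Pi$, let $X$ be a fair bit. Let $M_{r-1}=X$ with probability $\beta=1-1/r$, and $M_{r-1}=*$ otherwise. For $j=r-1,\dots,1$, draw $u_j,k_j$ independently and uniformly from $F_j$, and put

$$
M_{j-1}=(u_j,\;u_jM_j+k_j).
$$

Node $j$ holds $(M_j,k_j)$ for $1\le j\le r-1$, and $Y=M_0$. The node states form a Markov chain along the path, so the bipartite construction applies.

Given $M_{j-1}$, each value of $M_j$ is compatible with exactly one key $k_j$. On updating, node $j$ therefore draws its message using node $j+1$ alone, and then chooses the key to fit node $j-1$. Write $M=M_{r-1}$. There are two consequences.

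First, the pair $(X,M)$ evolves autonomously. The source copies $M$, or takes a fresh fair value if $M=*$. Noise used at nodes $r-1$ and $r$ after time $-r$ cannot reach $Y$ by time $-1$. Hence

$$
H(X_0\mid Y^-)\ge H(X_0\mid M(-r)).
$$

Second, $M_{j-1}(t-1)$ and $M_{j-1}(t+1)$ both lie on the line with slope $M_j(t)$ and intercept $k_j(t)$. They determine $M_j(t)$ unless their first coordinates coincide, which has probability at most $1/Q$. By induction, $(Y^-,Y_1)$ determines $M(2-r)$ except with probability at most $r^2/Q$. Since $M$ takes three values, Fano's inequality gives

$$
T_{X\to Y}\ge H(X_0\mid M(-r))-H(X_0\mid M(2-r))-o(1)\qquad(Q\to\infty).
$$

With $h$ the binary entropy,

$$
H(X_0\mid M(-2m-1))=(1-\beta)\ln2+\beta\,h\big(\tfrac{1+\beta^m}2\big).
$$

Taking $m=(r-1)/2$, the difference of entropies equals

$$
\beta\int_{\beta^m}^{\beta^{m-1}}\operatorname{artanh}x\,dx\ \ge\ \tfrac12\beta^{r-2}(1-\beta^2)\ \ge\ \frac5{6er}\ >\ \frac1{4r}.
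$$

A sufficiently large $Q$ completes the proof. ∎

#### 2. Discussion

Greedy inference algorithms begin with the source of largest pairwise TE. For the Ising model, Theorem 2 places that source at a distance bounded independently of the network size.

**Corollary.** *In model (2) with symmetric $C$, suppose that $|b_i|+\sum_j|C_{ji}|\le L$ for all $i$, and that $s=\sum_{j\ne Y}C_{jY}^2>0$. Some neighbour of $Y$ has TE at least $\tau_0=s^2/(2L^2\cosh^8L)$. Every source maximising $T_{X\to Y}$ lies within distance $120/\tau_0$ of $Y$.*

*Proof.* Put $u=\sum_{j\ne Y}C_{jY}Z_j(0)$. Given $\boldsymbol Z_{\le-1}$ and $Y_0$, the spins in this sum are independent, with variances at least $\cosh^{-2}L$. The slope of $\tanh$ on $[-L,L]$ is also at least $\cosh^{-2}L$. Therefore

$$
\operatorname{Cov}(u,Y_1\mid Y_{\le0})\ge\frac{\operatorname{Var}(u\mid Y_{\le0})}{\cosh^2L}\ge\frac s{\cosh^4L}.
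$$

Some neighbour $j$ thus has $\mathbb E|\operatorname{Cov}(Z_j(0),Y_1\mid Y_{\le0})|\ge s/(L\cosh^4L)$. For $\pm1$ variables, Eq. (3) reads $I\ge\gamma^2/2$, which gives the first claim. Theorem 2 gives the second. ∎

### D. Linear Gaussian networks

Consider the model of [2], $\boldsymbol Z_{t+1}=\boldsymbol Z_tC+\boldsymbol\varepsilon_t$, with independent standard Gaussian noise. It obeys detailed balance when $C$ is symmetric. Let

$$
T^\infty_{X\to Y}=I(X_{\le0};Y_1\mid Y_{\le0})\ge T_{X\to Y}
$$

be the TE with full histories, which is half the Granger causality [15]. Let $C^{(R)}$ be the principal submatrix of $C$ on the nodes within distance $R$ of $X$ or $Y$.

**Theorem 3.** *If $C$ is symmetric with spectral radius less than one, then for all distinct $X,Y$ and every integer $R\ge2$,*

$$
\big|T^\infty_{X\to Y}(C)-T^\infty_{X\to Y}(C^{(R)})\big|\le\frac{51}{R^2}. \tag{12}
$$

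*In particular, $T^\infty_{X\to Y}\le51/(\lfloor r/2\rfloor-1)^2$ at distance $r\ge6$.*

The proof is in Appendix C. Equation (12) covers linked pairs as well as distant ones. Motifs extending beyond radius $R$ make a total contribution of $O(R^{-2})$, however close the network is to instability. Comparison with Proposition 3 shows that nonlinear networks with detailed balance can have a strictly longer range than these linear networks.

### E. Further remarks

*Detailed balance is needed.* Let a root emit independent fair bits along two directed copying chains, of lengths $m$ and $m+1$. Their endpoints have TE equal to $\ln2$ at distance $2m+1$. Duplicating the first endpoint gives arbitrarily many such sources. In any binary network of the form (1), Theorem 1 turns this kind of widespread transfer into a certificate of dissipation:

$$
\sigma\ge\tfrac18\sum_{X\ne Y}T_{X\to Y}^2-\ln2 .
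$$

*Finite target histories.* Let $T^{(k)}_{X\to Y}$ use only $k$ past values of $Y$, and put $W_k=(Y_{1-k},\dots,Y_1)$, with $W_{-1}$ empty. The argument for Eq. (4) gives

$$
T^{(k)}_{X\to Y}\le\big[H(X_2\mid W_k)-H(X_0\mid W_k)\big]+\big[H(X_2\mid W_{k-2})-H(X_2\mid W_k)\big].
$$

Coarser conditioning reduces the discrepancy, by convexity, so the proof of Lemma 1 bounds the first bracket by $\sqrt{c_{q_X}\Delta_X}$. The second bracket telescopes. Hence

$$
\frac1m\sum_{k=1}^mT^{(k)}_{X\to Y}\le\sqrt{c_{q_X}\Delta_X}+\frac{2\ln q_X}m,
$$

where $\Delta_X$ still obeys Lemmas 2 and 3.

*Long source histories.* Theorem 2 does not extend to unrestricted source histories. Take $\beta=1/2$ in the path of Proposition 3. The same decoding argument gives

$$
I(X_{1-r};Y_1\mid Y^-)\ge I\big(X_{1-r};M(2-r)\mid M(-r)\big)-o(1)=\tfrac14\ln2-o(1).
$$

A source history of length $r$ can therefore carry a fixed amount of TE over distance $r$.

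## V. Conclusion

For stationary, synchronous finite-state networks with detailed balance, the pairwise TE with one source value and a full target history obeys two bounds at every coupling strength. For sources with bounded alphabets, it is square-summable over the sources, and it decays at least inversely with distance. Both exponents are optimal in this class. For linear Gaussian networks with symmetric weights, the TE with full histories depends only on local structure, up to an error that is uniform over all stable couplings.

These results limit the size of the TE. They do not establish monotonicity in either degree, nor do they guarantee that every link is detected. The constants have not been optimised. The extremal networks contain nodes whose alphabets grow with the network, so it remains open whether binary Ising networks obey better exponents. An extension to asynchronous updates is also left open.

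## Appendix A: Proof of Eq. (5)

Put $\psi(s)=s\ln s-s+1$. We first show that

$$
s\ln^2s\le\big(2+\max(\ln s,0)\big)\psi(s),\qquad s\ge0. \tag{A1}
$$

For $s\le1$, the function $2\psi(s)-s\ln^2s$ vanishes at $1$ and has derivative $-\ln^2s$, so it is nonnegative. For $s=e^t\ge1$, the right side minus the left side is $e^t(t-2)+t+2$. This vanishes at $t=0$ and has derivative $\psi(e^t)\ge0$.

On the unit cube indexed by the support of $w$, define $F(u)=\sum_xw_x\psi(s_x)$ with $s_x=u_x^2/w_x$. Then $F(\sqrt a)=D(a\|w)$, and likewise for $b$. Since $s_x\le1/\min w$, Eq. (A1) gives

$$
|\nabla F|^2=4\sum_xw_xs_x\ln^2s_x\le4KF .
$$

For every $\delta>0$, the function $\sqrt{F+\delta}$ is therefore $\sqrt K$-Lipschitz on the cube. Letting $\delta\to0$ proves Eq. (5). ∎

## Appendix B: Proof of Eq. (8)

The argument combines a spectral estimate with a discrete form of Glaeser's inequality for nonnegative functions [16]. All norms are taken with respect to $\pi$, and all functions are restricted to its support.

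Put $J=\lfloor n/4\rfloor$, and define

$$
u_j=P^{n+2j}f\ge0\quad(j\ge-J),\qquad M=\sup_{j>-J}|u_{j+1}-2u_j+u_{j-1}|.
$$

Detailed balance makes $P$ self-adjoint, with spectrum in $[-1,1]$. The second differences thus tend to zero as $j\to\infty$, and telescoping gives

$$
M\le\sum_{i\ge0}\big|(1-P^2)^3P^{n-2J+2i}f\big|.
$$

We have $n-2J\ge2J$, and $\binom{m+3}3s^m(1-s)^3\le1$ for $s\in[0,1]$. Consequently,

$$
\mathbb E_\pi M\le\|f\|_2\sum_{i\ge0}\binom{J+i+3}3^{-1}=\frac{3\|f\|_2}{(J+1)(J+2)}. \tag{B1}
$$

Now fix a state, and put $U=\max(u_0,u_1)$ and $d=|u_1-u_0|$. Start at the larger of these two terms and move $k$ steps in the direction of the smaller. For $1\le k\le J+1$, nonnegativity gives

$$
0\le U-kd+\tfrac12Mk(k-1),\qquad\text{so}\qquad d\le\frac Uk+\frac{M(k-1)}2 .
$$

Choose the largest such $k$ with $M(k-1)^2\le2U$. Either $k=J+1$ or $Mk^2>2U$. In both cases, $d\le\sqrt{2MU}+U/(J+1)$. For $U>0$, it follows that

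$$
(\sqrt{u_1}-\sqrt{u_0})^2\le\frac{d^2}U\le4M+\frac{2U}{(J+1)^2},
$$

and the resulting bound is trivial for $U=0$. Averaging, and using Eq. (B1) together with $\mathbb E_\pi U\le2\|f\|_2$, proves Eq. (8). ∎

## Appendix C: Proof of Theorem 3

We use Chebyshev approximation of a resolvent, as in the decay estimates of Demko, Moss and Smith [17].

**Spectral densities.** Let $S(\omega)$ and $S'(\omega)$ be the spectral density matrices of $(X,Y)$ under $C$ and $C^{(R)}$. Both weight matrices have spectrum in $(-1,1)$. For $z=e^{i\omega}$ and $v$ supported on $\{X,Y\}$,

$$
v^*Sv=\|(z-C)^{-1}v\|^2,
$$

and similarly for $S'$.

Let $\Theta_n$ be the Chebyshev polynomial of the first kind of degree $n=R+1$. Put $\eta=1/|\Theta_n(z)|$ and

$$
p(\lambda)=\frac{1-\Theta_n(\lambda)/\Theta_n(z)}{z-\lambda}.
$$

This is a polynomial of degree $R$, so $p(C)v=p(C^{(R)})v$ after padding with zeros. On $[-1,1]$, the product $|p(\lambda)|\,|z-\lambda|$ lies between $1-\eta$ and $1+\eta$. Wherever $\eta<1$, we therefore have

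$$
\kappa^{-1}S\le S'\le\kappa S,\qquad\kappa=\Big(\frac{1+\eta}{1-\eta}\Big)^2. \tag{C1}
$$

**The size of $\kappa$.** Write $z=\cos(x+iy)$ with $x,y$ real. The conditions $|z|=1$ and $\operatorname{Im}z=\sin\omega$ give $\sin^2x=\sinh^2y=s$, where $s=|\sin\omega|$. Hence

$$
|\Theta_n(z)|^2-1=\sinh^2ny-\sin^2nx\ge\tfrac12\big(\Theta_n(1+2s)-1\big)-n^2s .
$$

The derivatives $\Theta_n^{(k)}(1)=\prod_{j=0}^{k-1}(n^2-j^2)/(2j+1)$ are all nonnegative. The linear Taylor term cancels $n^2s$. Keeping only the cubic term gives

$$
\eta^{-2}-1\ge\tfrac2{45}n^2(n^2-1)(n^2-4)s^3\ge(\alpha s)^3,\qquad\alpha=(2/45)^{1/3}R^2 .
$$

Thus $\eta<1$ almost everywhere, and $\ln\kappa=4\operatorname{artanh}\eta\le4\operatorname{arsinh}\big((\alpha s)^{-3/2}\big)$. Using $\sin\omega\ge2\omega/\pi$ on $[0,\pi/2]$ and integrating by parts,

$$
\Lambda:=\frac1{2\pi}\int_0^{2\pi}\ln\kappa\,d\omega
\le\frac4\alpha\int_0^\infty\operatorname{arsinh}(u^{-3/2})\,du
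=\frac6\alpha\int_0^\infty\frac{du}{\sqrt{1+u^3}}
\le\frac{18}\alpha<\frac{51}{R^2}.
$$

**Prediction errors.** We have $T^\infty_{X\to Y}=\frac12\ln(V_1/V_2)$, where

$$
V_1=\operatorname{Var}(Y_1\mid Y_{\le0}),\qquad V_2=\operatorname{Var}(Y_1\mid X_{\le0},Y_{\le0}).
$$

Each $V_i$ is the infimum of $(2\pi)^{-1}\int v^*Sv\,d\omega$ over bounded analytic vector functions $v$ on the unit disc with $v(0)=(0,1)$. For $V_1$, the $X$-component of $v$ is required to vanish identically.

Since $\kappa\ge1$ and $\ln\kappa$ is integrable, there is a bounded outer function $g$ with $|g|^2=1/\kappa$ on the circle and $|g(0)|^2=e^{-\Lambda}$. If $v$ is admissible, so is $vg/g(0)$. Equation (C1) then gives $V_i'\le e^\Lambda V_i$, and by symmetry $V_i\le e^\Lambda V_i'$. The two TEs thus differ by at most $\Lambda$, which proves Eq. (12).

If $r(X,Y)\ge2R+2$, then $X$ and $Y$ lie in different components of $C^{(R)}$, and their TE there is zero. Taking $R=\lfloor r/2\rfloor-1$ proves the last assertion. ∎
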